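\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\operatorname{err}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Sharp Concentration for Boundary Detection\\ in High-Dimensional Point Clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove sharp concentration inequalities for the hyperplane boundary score of Hickok, Galanti, Al Dalahmah and Blumberg. For every dimension $n$ and every neighborhood size $k$, the score of an interior or boundary point lies within $\epsilon$ of an explicit function of $n/k$, except with probability $Ce^{-ck\epsilon^2}$. The constants are universal. We prove this in a stronger Bernstein form and give a matching lower bound. As a consequence, we determine how many neighbors the score needs, up to a constant factor, for every dimension and every small error probability. In high dimension, the score passes from uninformative to reliable at $k\sim n/(2\log n)$, and we compute the limiting error throughout the transition.
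\end{abstract}

\section{Introduction}

Suppose that a point cloud is sampled from an $n$-dimensional manifold with boundary. The neighbors of an interior point surround it, whereas those of a boundary point lie to one side. The hyperplane (HP) method of Hickok et al.~\cite{hickok} turns this into a score. It sums the displacement vectors of the $k$ nearest neighbors and reports the fraction $S_{nk}/k$ of them that have nonnegative inner product with the sum. Modeling the displacements as uniform samples from a ball or a half ball, they prove
\begin{align}
\p\big[|S_{nk}/k-1/2|>\epsilon\big]&\le \epsilon^{-2}\big(C_1\sqrt{n/k}+C_2\,n/k\big) &&\text{(ball, $k\ge3$),}\label{eq:oldfull}\\
\p\big[1-S_{nk}/k\ge\epsilon\big]&\le \frac{3}{\sqrt[3]{4}}\,\frac{n+1}{\epsilon\sqrt[3]{k}} &&\text{(half ball).}\label{eq:oldhalf}
\end{align}
These bounds decay polynomially in $k$, and the second is trivial unless $k>n^3$. They leave open how the score is distributed when $k$ is comparable to $n$ or smaller, and how many neighbors the method needs.

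\subsection{Contributions}

We replace \eqref{eq:oldfull} and \eqref{eq:oldhalf} by Bernstein inequalities with universal constants, valid for all $n$ and $k$ (Theorems~\ref{thm:full} and~\ref{thm:half}). The dimension moves the center of the score, but the fluctuations are always $O(k^{-1/2})$. We show that the exponent has the optimal order (Theorem~\ref{thm:sharp}).

We then prove that the best classification error obtainable from the score is exponentially small in $k(1-\Phi(\sqrt{n/k}))$, with matching upper and lower bounds (Theorem~\ref{thm:size}). Here $\Phi$ is the standard normal cdf. In particular, fewer neighbors than dimensions suffice when $n$ is large. The threshold is $n/(2\log n)$, and we identify the critical window around it (Theorem~\ref{thm:window}).

\subsection{Related Work}

The HP score is close to the earlier score of Li and Maguire~\cite{beps}, which uses normalized displacements. Delcon et al.~\cite{delcon} recently observed in experiments that both scores deteriorate at intrinsic dimension $10$. Other boundary detectors have guarantees on curved domains and manifolds \cite{aaron,aamari,calder}. Those results concern different statistics and have constants that depend on the dimension.

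Classical learning theory already improves on \eqref{eq:oldfull} and \eqref{eq:oldhalf}. If $\nu_k$ is the empirical measure of $k$ independent samples from a law $\nu$ on $\R^n$, then the Vapnik--Chervonenkis--Dudley bound and the bounded differences inequality \cite{blm} give
\begin{equation}\label{eq:vc}
\p\Big[\sup_{\text{half spaces }A}|\nu_k(A)-\nu(A)|>\frac{C\sqrt n+t}{\sqrt k}\Big]\le e^{-2t^2}.
\end{equation}
Together with concentration of the sample mean, this locates the score to within $O(\sqrt{n/k})$. It is the strongest finite-sample guarantee that we could extract from the literature. Our bounds are more precise by a factor of $\sqrt n$, and they remain informative for $k\le n$, where \eqref{eq:vc} says nothing.

The quantity $1-S_{nk}/k$ can also be read as the training error of the Hebb rule for a perceptron. The ball corresponds to random labels, and the half ball to labels given by a linear teacher. Our two centering functions are known in that setting as limits for $n\to\infty$ with $k/n$ fixed; see Hertz et al.~\cite{hertz} and Vallet~\cite{vallet}, respectively. Likewise, the scale $n/(2\log n)$ and Poisson error counts appear in the analysis of the Hopfield memory by McEliece et al.~\cite{mceliece}. What is new here is the two-sided finite-sample control, uniform in $n$ and $k$, and the resulting error rates for boundary detection.

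Our proofs borrow the Fourier--H\"older argument of Ball~\cite{ball}. They also use two classical ideas, found for example in the work of Diaconis and Freedman \cite{df87,df88}: comparing spherical with Gaussian samples, and comparing a sample conditioned on its sum with an exponentially tilted one.

\section{Hyperplane method for boundary detection}

\subsection{The boundary score}

Let $z_1,\dots,z_k\in\R^n$ be the neighbors of a query point, after local dimension reduction and after translating the query point to the origin. The HP score is $S_{nk}/k$, where
\[
W:=\sum_{j=1}^k z_j,\qquad S_{nk}:=\#\{i: z_i\cdot W\ge0\}.
\]
We use the same two models as \cite{hickok}. For an interior point, the $z_i$ are independent and uniform in a ball centered at the origin. For a boundary point, they are independent and uniform in half of that ball. The radius and the choice of half do not affect the law of the score.

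Let $G$ be a standard normal variable, let $\varphi$ be its density, and let $\Psi=1-\Phi$. Set $\mu:=\E|G|=\sqrt{2/\pi}$ and
\begin{equation}\label{eq:defs}
\lambda:=\sqrt{n/k},\qquad p_0:=\Psi(\lambda),\qquad p_1:=\E\,\Psi\Big(\lambda+\frac{\mu|G|}{\lambda}\Big),\qquad \Lambda:=kp_0 .
\end{equation}

\subsection{Concentration Inequalities for the Boundary Scores}

In all of our theorems, $c$ and $C$ are positive universal constants.

\begin{theorem}\label{thm:full}
In the ball model, for all $n,k\ge1$ and $\epsilon>0$,
\[
\p\Big[\big|S_{nk}/k-(1-p_0)\big|\ge\epsilon\Big]\le C\exp\Big(-\frac{c\,k\epsilon^2}{p_0+\epsilon}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:half}
In the half-ball model, for all $n,k\ge1$ and $\epsilon>0$,
\[
\p\Big[\big|S_{nk}/k-(1-p_1)\big|\ge\epsilon\Big]\le C\exp\Big(-\frac{c\,k\epsilon^2}{p_0+\epsilon}\Big).
\]
\end{theorem}

Both probabilities are therefore at most $Ce^{-ck\epsilon^2/2}$. To compare with the earlier bounds, note that
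\begin{equation}\label{eq:centers}
0\le\frac12-p_0\le\frac{\lambda}{\sqrt{2\pi}},\qquad
0\le p_1\le\E\,\Psi\Big(\frac{\mu|G|}{\lambda}\Big)=\frac{\arctan(\lambda/\mu)}{\pi}\le\frac{\lambda}{\sqrt{2\pi}} .
\end{equation}
So the right-hand sides of \eqref{eq:oldfull} and \eqref{eq:oldhalf} can both be replaced by $Ce^{-ck\epsilon^2}$, with a smaller $c$, whenever $\epsilon\ge\sqrt{n/k}$.

The exponent contains $p_0$ in both theorems. The next result shows that this is the correct scale in both models.

\begin{theorem}\label{thm:sharp}
Suppose that $n\ge C$, $\Lambda\ge C$, and $0<\epsilon\le cp_0$. Then each of the probabilities in Theorems~\ref{thm:full} and~\ref{thm:half} is at least $c\exp(-Ck\epsilon^2/p_0)$.
\end{theorem}

We remove the dependence between the terms of $S_{nk}$ in two ways. When $k\ge n$, we compute the exact joint law of the one or two coordinates of each neighbor that determine the score. Its density with respect to a product measure is bounded in $L^2$, uniformly in $n$ and $k$. When $k\le n$, we multiply the neighbors by independent radii that make them Gaussian, and we show that few of them cross the hyperplane as a result.

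\section{Neighborhood Size for Boundary Detection}

Consider rules that see only the score and answer ``interior'' or ``boundary.'' Let $\err(n,k)$ be the minimum, over all such rules, of the sum of the error probabilities in the two models. Guessing gives the value $1$. Let $k(n,\delta)$ be the least $k$ for which $\err(n,k)\le\delta$.

\begin{theorem}\label{thm:size}
For all $n,k\ge1$,
\[
c\,e^{-C\Lambda}\le\err(n,k)\le C\,e^{-c\Lambda}.
\]
The upper bound holds for the rule that answers ``boundary'' when $S_{nk}/k>1-\frac45\Psi(\sqrt{n/k})$. Consequently, for all $n\ge1$ and $0<\delta\le c$,
\[
k(n,\delta)\asymp\log(1/\delta)+\frac{n}{\log\big(2+n/\log(1/\delta)\big)}
\]
with universal implied constants. If also $n/\log(1/\delta)\to\infty$, then
\[
k(n,\delta)=(1+o(1))\,\frac{n}{2\log\big(n/\log(1/\delta)\big)} .
\]
\end{theorem}

At the transition, the number of neighbors on the negative side of the hyperplane is asymptotically Poisson in both models. The ratio of the two means is
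\[
\kappa:=\E\,e^{-\mu|G|}=2e^{1/\pi}\,\Psi\big(\sqrt{2/\pi}\big)\approx0.584 .
\]

\begin{theorem}\label{thm:window}
Suppose that $k\to\infty$ and $\Lambda\to\ell\in[0,\infty)$. Then $k-S_{nk}$ converges in law to $\mathrm{Poisson}(\ell)$ in the ball model and to $\mathrm{Poisson}(\kappa\ell)$ in the half-ball model, and
\[
\err(n,k)\to\sum_{j\ge0}\frac{\ell^j}{j!}\min\big(e^{-\ell},\,\kappa^je^{-\kappa\ell}\big).
\]
In particular, this holds with $\ell=e^{-x/2}/(4\sqrt\pi)$ when $n\to\infty$ and
\[
n/k=2\log n-3\log\log n+x+o(1),\qquad x\in\R .
\]
\end{theorem}

For $k=\lfloor an/\log n\rfloor$ and $n\to\infty$, these two theorems show that $\err(n,k)\to1$ if $0<a\le1/2$, and that $\err(n,k)\to0$ if $a>1/2$.

\section{Conclusions}

We determined the center and the tail behavior of the HP score, and the number of neighbors that it needs. The decision threshold should depend on $n/k$. For example, when $k=n$ is large, interior points score about $\Phi(1)\approx0.84$.

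We have not optimized the constants, and, as in \cite{hickok}, our model omits curvature, noise, and errors from dimension reduction. Our lower bounds concern rules based on the HP score. Other statistics can need fewer points: in the Gaussian analogue, testing the mean takes $O(\sqrt n)$ samples \cite{dkp}.

\appendix
\section{Mathematical proofs}

We treat the two models together. Let $d=0$ for the ball, and let $d=1$ for the half ball on which the first coordinate is nonnegative. We write $\p_d$ when the model needs to be specified. Define
\[
M:=k-S_{nk}=\#\{i:z_i\cdot W<0\}.
\]
A bar denotes an average over $i=1,\dots,k$. The constants $c,C$ may change from line to line.

Besides the Hoeffding and Bernstein inequalities, we use Gaussian concentration \cite{blm}: a $1$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\E e^{t(F-\E F)}\le e^{t^2/2}$ for all $t\in\R$, and has variance at most $1$.

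\subsection{Proof of Theorems~\ref{thm:full} and~\ref{thm:half} for interior and boundary points}

\begin{proof}[Proof of Theorems~\ref{thm:full} and~\ref{thm:half}]
It suffices to prove
\begin{equation}\label{eq:goal}
\p\big[|M-kp_d|>C(t\sqrt\Lambda+t^2)\big]\le Ce^{-ct^2}\qquad(t\ge1).
\end{equation}
Indeed, if $t^2=c'k\epsilon^2/(p_0+\epsilon)$ with $c'$ small, then $C(t\sqrt\Lambda+t^2)<k\epsilon$. If this $t$ is less than $1$, the theorems hold after enlarging $C$.

Let $n_0$ be a large constant. If $k\ge n\ge n_0$, apply Lemma~\ref{lem:product} with $a=a_0$, followed by Lemma~\ref{lem:compare}, both with $\lambda_0=1$. Since $\lambda/n\le k^{-1/2}$ and $\Lambda\ge k\Psi(1)$, this gives \eqref{eq:goal}.

If $n\ge n_0$ and $k\le n$, then \eqref{eq:goal} follows from Lemma~\ref{lem:coupling} and Bernstein's inequality, because a $\mathrm{Bin}(k,p_d)$ variable has variance at most $\Lambda$.

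Finally, let $n<n_0$, so that $\lambda\le C/\sqrt k$ and $\Lambda\ge ck$. By \eqref{eq:vc}, except with probability $e^{-2t^2}$, the fraction $M/k$ is within $Ct/\sqrt k$ of the mass of $\{z:z\cdot W<0\}$. For $d=0$ this mass is $1/2$. For $d=1$ it is $1/\pi$ times the angle between $W$ and $\E z_1$. Since $|\E z_1|\ge c$ in the unit half ball, the angle is at most $C|\bar z-\E z_1|$. By Hoeffding's inequality, this is at most $Ct/\sqrt k$ except with probability $Ce^{-t^2}$. Now \eqref{eq:centers} gives \eqref{eq:goal}.
\end{proof}

The supporting lemmas are proved below.

\subsubsection{Large neighborhoods}

Fix $\lambda_0\ge1$. In this subsection $\lambda\le\lambda_0$, constants may depend on $\lambda_0$, and $n$ is sufficiently large in terms of $\lambda_0$. In particular, $k\ge8$.

Put $m=n-d-1$, and scale the ball to have radius $\sqrt m$. Write $z_i=(x_i,z_i')$ with $z_i'\in\R^{m+1}$. When $d=0$, the coordinate $x$ and the parameter $\beta$ below are omitted. Define
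\[
W'=\sum_jz_j',\qquad y_i=z_i'\cdot W'/|W'|,\qquad u_i=(x_i,y_i).
\]
Then $k\bar y=|W'|>0$ almost surely, and $z_i\cdot W=k\,u_i\cdot\bar u$. Hence $M=\#\{i:u_i\cdot\bar u<0\}$, and we regard $M$ as this function of $(u_1,\dots,u_k)$. Let $P$ be the law of $(u_1,\dots,u_k)$.

Let $H=\R$ if $d=0$, and $H=[0,\infty)\times\R$ if $d=1$. For $u=(x,y)\in H$, put
\[
\rho(u)=(1-|u|^2/m)_+^{1/2},\qquad f(u)=\rho(u)^m .
\]
For $a=(\beta,\theta)$, let $Q_a$ and $\Gamma_a$ be the probability measures on $H$ with densities proportional to $e^{a\cdot u}f(u)$ and $e^{a\cdot u-|u|^2/2}$, respectively. Under $\Gamma_a$ the coordinates are independent and $y\sim N(\theta,1)$. Let $\mu_\beta=\E_{\Gamma_a}x$. For $\theta>0$, define
\[
q(a)=\Gamma_a\{u:u\cdot\E_{\Gamma_a}u<0\}=
\begin{cases}\Psi(\theta),&d=0,\\ \E_{\Gamma_a}\Psi(\theta+\mu_\beta x/\theta),&d=1.\end{cases}
\]
Set $a_0=(0,\lambda)$ and $Q=Q_{a_0}$. Note that $q(a_0)=p_d$.

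We first study $M$ under the product measures $Q_a^k$.

\begin{lemma}\label{lem:product}
Let $|a|\le\lambda_0+1$ and $\theta>0$. The density of $Q_a$ is at most $Ce^{-|u|^2/4}$, and $|\E_{Q_a}y-\theta|\le C\theta/n$. For $t\ge1$,
\begin{gather}
Q_a^k\big[|\bar u-\E_{Q_a}u|>t/\sqrt k\big]\le Ce^{-ct^2},\label{eq:mean}\\
Q_a^k\big[\bar y>0,\ |M/k-q(a)|>C(t/\sqrt k+\theta/n)\big]\le Ce^{-ct^2}.\label{eq:count}
\end{gather}
\end{lemma}

\begin{proof}
For $m\ge4$,
\[
0\le e^{-|u|^2/2}-f(u)\le m^{-1}|u|^4e^{-|u|^2/2}.
\]
For $|u|^2\le m/2$, the upper bound follows from $\log(1+r)\ge r-r^2$, valid for $r\ge-1/2$. Otherwise it holds because $|u|^4/m\ge1$. Consequently, the normalizing constants of $Q_a$ and $\Gamma_a$ differ by $O(1/n)$, and so do their derivatives in $\theta$. The difference $D_a$ of the two densities therefore satisfies
\begin{equation}\label{eq:D}
|D_a(u)|+|\partial_\theta D_a(u)|\le Cn^{-1}e^{-|u|^2/4}\qquad(|a|\le\lambda_0+1).
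\end{equation}
This gives the density bound, and \eqref{eq:mean} follows by Hoeffding's inequality for sub-Gaussian variables. It also gives $|\E_{Q_a}x-\mu_\beta|\le C/n$. At $\theta=0$, both densities are even in $y$, so $\int yD_a=\int_{y<0}D_a=0$. Integrating \eqref{eq:D} in $\theta$ yields
\[
|\E_{Q_a}y-\theta|+|Q_a\{y<0\}-\Psi(\theta)|\le C\theta/n .
\]

If $d=0$ and $\bar y>0$, then $M=\#\{i:y_i<0\}$, and Hoeffding's inequality gives \eqref{eq:count}.

Let $d=1$. We may assume that $t/\sqrt k$ is less than a small constant, since otherwise the event in \eqref{eq:count} is empty for large $C$. If $\bar y>0$, then $M$ counts the points in the wedge $A_b=\{0\le x<-by\}$, where $b=\bar y/\bar x$. Also $q(a)=\Gamma_a(A_{b_0})$, where $b_0=\theta/\mu_\beta$.

The Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart} says that the empirical cdf of $k$ iid variables is uniformly within $t/\sqrt k$ of their cdf, except with probability $2e^{-2t^2}$. Applied to the ratios $y_i/x_i$, it gives $|M/k-Q_a(A_b)|\le t/\sqrt k$. Outside the event in \eqref{eq:mean}, we have $|b-b_0|\le C(t/\sqrt k+\theta/n)$, because $\mu_\beta\ge c$. The sets $A_b$ and $A_{b_0}$ differ by a wedge of angle at most $|b-b_0|$, and $A_{b_0}$ has angle at most $b_0$. By the density bound and \eqref{eq:D},
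\[
|Q_a(A_b)-\Gamma_a(A_{b_0})|\le C|b-b_0|+Cb_0/n .
\]
This proves \eqref{eq:count}.
\end{proof}

The next lemma controls the factor that appears when we integrate out the other $m$ coordinates of each neighbor. Let $b_1,b_2,\dots$ be independent and uniform in the unit ball of $\R^m$. Let $h(\rho_1,\dots,\rho_k)$ be the density of $\sum_{i\le k}\rho_ib_i$ at the origin.

\begin{lemma}\label{lem:slice}
For $k\ge8$ and $\rho_1,\dots,\rho_k\in(0,1]$,
\[
1\le\frac{h(\rho_1,\dots,\rho_k)}{h(1,\dots,1)}\le2^{4m/k}\prod_{i=1}^k\rho_i^{-m/k}.
\]
\end{lemma}

\begin{proof}
Convolution preserves evenness and log-concavity, and an even log-concave density is nonincreasing along rays from the origin. If $\psi$ is the density of $\sum_{j\ne i}\rho_jb_j$, then $h=\E\,\psi(\rho_ib_i)$. Thus $h$ is nonincreasing in each $\rho_i\ge0$, which proves the lower bound. Writing $\psi_l$ for the density of $b_1+\dots+b_l$, we also get $\psi_{k+1}(0)\le\psi_k(0)$.

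Let $\hat\psi_1$ be the characteristic function of $b_1$, which is real. For real $r\ge2$, put $J(r)=(2\pi)^{-m}\int|\hat\psi_1|^r$. This function is finite, nonincreasing, and log-convex. Fourier inversion and H\"older's inequality give
\[
h(\rho_1,\dots,\rho_k)=(2\pi)^{-m}\int\prod_i\hat\psi_1(\rho_iv)\,dv\le J(k)\prod_i\rho_i^{-m/k}.
\]
For even $l$, we have $J(l)=\psi_l(0)$. Hence $h(1,\dots,1)=\psi_k(0)\ge J(k+1)$ for either parity of $k$.

Choose an even $l\in[k/4,k/2]$. Log-concavity gives $\psi_l(v/2)^2\ge\psi_l(0)\psi_l(v)$. Integrating over $v$ gives $2^mJ(2l)\ge J(l)$. Since $J$ is log-convex and $2l\le k$,
\[
\frac{J(k)}{J(k+1)}\le\Big(\frac{J(l)}{J(2l)}\Big)^{1/l}\le2^{4m/k}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:compare}
Every event $A$ satisfies $P(A)\le C\,Q^k(A\cap\{\bar y>0\})^{1/2}$. Moreover, with $\lambda_*=\lambda m/n$,
\[
\frac{dP}{dQ^k}\ge c\exp\big(-2k(\bar y-\lambda_*)^2\big)\qquad\text{on }\{\bar y\ge\lambda_*/2\}.
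\]
\end{lemma}

\begin{proof}
We first compute $P$. In the integral that defines the expectation of a function of $(u_i)$, replace the variable $z_k'$ by $W'$. Pass to polar coordinates for $W'$, which contributes the factor $|W'|^m$. The integral over the remaining variables is the same for every direction of $W'$, by rotation invariance. So we may take $W'$ along the first axis of $\R^{m+1}$.

Then $z_i'=(y_i,v_i)$ with $v_i\in\R^m$, where $\sum_iy_i=|W'|$ and $\sum_iv_i=0$. Replace the variable $|W'|$ by $y_k$. It remains to integrate over $v_1,\dots,v_{k-1}$, subject to $|v_i|\le\sqrt m\,\rho(u_i)$ for all $i\le k$. This integral is a constant multiple of $h(\rho(u_1),\dots,\rho(u_k))\prod_if(u_i)$. Therefore $P$ has density proportional to
\[
(\bar y)_+^m\;\tilde h\;\prod_if(u_i),\qquad \tilde h:=\frac{h(\rho(u_1),\dots,\rho(u_k))}{h(1,\dots,1)} .
\]
Since $k\lambda=m/\lambda_*$, this means that
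\[
\frac{dP}{dQ^k}=\frac{\omega\tilde h}{\E_{Q^k}[\omega\tilde h]},\qquad
\omega:=(\bar y/\lambda_*)_+^m\,e^{-m(\bar y/\lambda_*-1)}\le1 .
\]

On $\{\bar y\ge\lambda_*/2\}$, the inequalities $\log(1+r)\ge r-r^2$ and $m/\lambda_*^2=kn/m\le2k$ give
\[
\omega\ge\exp\big(-2k(\bar y-\lambda_*)^2\big).
\]
By Lemma~\ref{lem:product}, with $Q^k$-probability at least $1/2$ we have $|\bar y-\lambda_*|\le C/\sqrt k=C\lambda/\sqrt n$. This is at most $\lambda_*/2$ for large $n$. Since $\tilde h\ge1$, it follows that $\E_{Q^k}[\omega\tilde h]\ge c$.

On the other hand, $m/k\le\lambda_0^2$. So Lemma~\ref{lem:slice} and Jensen's inequality give
\[
\E_{Q^k}\tilde h^2\le C\big(\E_Qf^{-2/k}\big)^k\le C\big(\E_Qf^{-1/2}\big)^4
\le C\Big(\int_He^{\lambda y-|u|^2/4}\,du\Big)^4\le C .
\]
Thus $dP/dQ^k$ is bounded in $L^2(Q^k)$ and vanishes when $\bar y\le0$. The Cauchy--Schwarz inequality gives the first claim. The second follows from the lower bound on $\omega$, together with $\tilde h\ge1$ and $\E_{Q^k}[\omega\tilde h]\le C$.
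\end{proof}

\subsubsection{Small neighborhoods}

Here the ball has radius $1$, and all constants are universal.

\begin{lemma}\label{lem:coupling}
Let $n\ge2$ and $k\le n$, and put $\sigma=\sqrt\Lambda\,p_0^{1/4}$. There is a coupling of $M$ with a variable $B\sim\mathrm{Bin}(k,p_d)$ such that
\[
\p\big[|M-B|>C(t\sigma+t^2)\big]\le Ce^{-ct^2}\qquad(t\ge1).
\]
If $k\to\infty$ and $\Lambda$ stays bounded, then $\p[M\ne B]\to0$.
\end{lemma}

\begin{proof}
\emph{Step 1: Gaussian rescaling.}
Let $R_1,\dots,R_k$ be independent $\chi_{n+2}$ variables, independent of $z=(z_i)$. Put $R_*=\E R_1$, so that $\sqrt n\le R_*\le2\sqrt n$. The first $n$ coordinates of a uniform point on the unit sphere in $\R^{n+2}$ are uniform in the unit ball. Hence the vectors $g_i=R_iz_i$ are independent standard Gaussians, with the first coordinate replaced by its absolute value if $d=1$. For unit vectors $v$ and $r\in\R$, Jensen's inequality in $R_i$ gives
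\begin{equation}\label{eq:subg}
\E\,e^{r\sqrt n\,z_i\cdot v}\le e^{r^2/2},\qquad \E\,e^{n(z_i\cdot v)^2/4}\le\sqrt2\qquad(d=0).
\end{equation}

Let $Z$ be the matrix with rows $z_i$, and let $\mathcal G=\{\|Z\|_{\rm op}\le8\}$. By \eqref{eq:subg}, $\p_0[|Zv|>4]\le2^{k/2}e^{-4n}$. The unit sphere has a $1/2$-net with at most $5^n$ points, and $\p_1\le2^k\p_0$. So in both models,
\[
\p[\mathcal G^c]\le5^n2^{3n/2}e^{-4n}\le e^{-n}.
\]

Put $\Sigma=\sum_jg_j$, and define
\[
\xi_i=\sqrt n\,z_i\cdot W,\qquad \zeta_i=\frac{\sqrt n}{R_*}\,z_i\cdot\Sigma .
\]
Then $\zeta-\xi=(\sqrt n/R_*)ZZ^{T}(R_j-R_*)_{j\le k}$. With $K=8^4$, Gaussian concentration for the $R_j$ gives
\begin{equation}\label{eq:cond}
\E\big[e^{v\cdot(\zeta-\xi)}\mid z\big]\le e^{K|v|^2/2}\qquad\text{on }\mathcal G,\text{ for all }v\in\R^k .
\end{equation}

\emph{Step 2: Sign changes caused by rescaling.}
Say that $i$ \emph{flips} if exactly one of $\xi_i,\zeta_i$ is negative, and let $F$ be the number of flips. A flip implies $-\xi_i(\zeta_i-\xi_i)\ge\xi_i^2$. For a set $I$ of indices, apply Markov's inequality and \eqref{eq:cond} with $v_i=-\xi_i\mathbf 1_{i\in I}/K$. On $\mathcal G$ this gives
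\[
\p[\text{every }i\in I\text{ flips}\mid z]\le\prod_{i\in I}e^{-\xi_i^2/(2K)} .
\]
Also $\E[\zeta_i^2\mid z]\le\xi_i^2+K$ on $\mathcal G$, so Jensen's inequality gives $e^{-\xi_i^2/(2K)}\le2\,\E[e^{-\zeta_i^2/(2K)}\mid z]$. Define
\[
T=\sum_ie^{-\zeta_i^2/(2K)},\qquad T'=\E[T\mid z].
\]
Summing first over singletons $I$, and then over all sets $I$, we obtain
\begin{equation}\label{eq:flips}
\E[F\mid z]\le2T',\qquad \E[2^F\mid z]\le e^{2T'}\qquad\text{on }\mathcal G .
\end{equation}

\emph{Step 3: The Gaussian sample.}
Write $g_i=(\alpha_i,g_i')$ with $g_i'\in\R^{n-d}$. If $d=0$, take $g_i'=g_i$ and $\alpha_i=0$. Let $\Sigma'=\sum_jg_j'$ and $\chi=|\Sigma'|/\sqrt k$, which is a $\chi_{n-d}$ variable. The residuals $g_i'-\Sigma'/k$ are jointly independent of $\Sigma'$. Their components along $\Sigma'$ can therefore be written as $\gamma_i-\bar\gamma$, where the $\gamma_i$ are independent standard normals, independent of $\chi$ and $(\alpha_i)$. (We adjoin an independent variable $\bar\gamma\sim N(0,1/k)$ to the probability space.) Thus
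\begin{equation}\label{eq:Y}
Y_i:=\frac{g_i\cdot\Sigma}{|\Sigma'|}=\gamma_i-\bar\gamma+\frac{\chi}{\sqrt k}+\frac{\sqrt k\,\bar\alpha}{\chi}\,\alpha_i,
\qquad \zeta_i=\frac{\sqrt n\,\chi}{R_*R_i}\,\sqrt k\,Y_i .
\end{equation}
The event $\mathcal H=\{\chi\ge\sqrt n/2,\ \max_iR_i\le2\sqrt n\}$ has probability at least $1-Ce^{-cn}$. On $\mathcal H$, the variable $\zeta_i$ has the sign of $Y_i$, and $|\zeta_i|\ge\sqrt k\,|Y_i|/8$.

Define
\[
X_i=\gamma_i+\lambda+\mu\alpha_i/\lambda,\qquad U_i=\frac{|X_i|}{1+\alpha_i},\qquad B=\#\{i:X_i<0\}.
\]
The pairs $(X_i,U_i)$ are iid, and $B\sim\mathrm{Bin}(k,p_d)$. Let $F'$ count the indices for which exactly one of $\zeta_i,X_i$ is negative. Then $|M-B|\le F+F'$.

For $1\le t\le\sqrt k$, let
\[
\mathcal E_t=\mathcal H\cap\big\{|\chi-\sqrt n|\le t,\ \ \sqrt k\,|\bar\gamma|\le t,\ \ \sqrt k\,|\bar\alpha-d\mu|\le t\big\}.
\]
By Gaussian concentration, $\p[\mathcal E_t^c]\le Ce^{-ct^2}$. Since $\lambda\ge1$, \eqref{eq:Y} shows that on $\mathcal E_t$,
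\[
|Y_i-X_i|\le4t(1+\alpha_i)/\sqrt k .
\]
If $U_i>8t/\sqrt k$, it follows that $\zeta_i$ has the sign of $X_i$ and that $|\zeta_i|\ge\sqrt k\,U_i/16$. Put $V_i=\exp(-kU_i^2/(512Kt^2))$. If $U_i\le8t/\sqrt k$, then $V_i\ge1/2$. Combining the two cases,
\begin{equation}\label{eq:dom}
\max(F',T)\le2\sum_iV_i\qquad\text{on }\mathcal E_t .
\end{equation}

\emph{Step 4: Points near the hyperplane.}
We have $\varphi\le C\Psi^{3/4}$ on $\R$, so $\Psi^{1/4}$ is Lipschitz. For $b\ge\lambda$ and $|v|\le r$, it follows that $\varphi(b+v)\le C(p_0^{1/4}+r)^3$. Conditioning on $\alpha_i$, and using $\E(1+\alpha_i)^4\le C$, we get
\[
\p[U_i\le r]\le C\big(rp_0^{3/4}+r^4\big)\qquad(r>0).
\]
Since $\sigma=\sqrt k\,p_0^{3/4}$,
\begin{equation}\label{eq:EV}
\E\sum_iV_i=k\int_0^\infty\p\Big[U_1\le t\sqrt{512Kr/k}\Big]e^{-r}\,dr\le C\big(t\sigma+t^4/k\big).
\end{equation}

\emph{Step 5: Conclusion.}
The $V_i$ are independent and lie in $[0,1]$, so $\E\exp(\sum V_i)\le\exp(2\,\E\sum V_i)$. By Markov's inequality, \eqref{eq:dom}, and \eqref{eq:EV},
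\[
\p\big[\max(F',T)>C(t\sigma+t^2)\big]\le Ce^{-ct^2}
\]
for $1\le t\le\sqrt k$. This also holds for $t>\sqrt k$, since $F',T\le k$. Integrating gives $\|T\|_{L^r}\le C(\sigma\sqrt r+r)$ for $r\ge1$. Conditional expectation contracts $L^r$, so Markov's inequality with $r=t^2$ shows that $T'$ satisfies the same tail bound as $T$.

By \eqref{eq:flips}, $\p[F>3T'+2t^2]\le e^{-n}+e^{-t^2}$. This proves the first claim for $t\le\sqrt k$. For larger $t$ it is trivial, since $|M-B|\le k$.

For the second claim, \eqref{eq:flips}, \eqref{eq:dom}, and \eqref{eq:EV} give
\[
\p[M\ne B]\le e^{-n}+2\,\E T+\E F'\le e^{-n}+Cke^{-ct^2}+C\big(t\sigma+t^4/k\big).
\]
Take $t=\log k$, and note that $\sigma=\Lambda^{3/4}k^{-1/4}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp} on sharpness}

For $v\ge0$, we have $\Psi(\lambda+v/\lambda)\le e^{-v}\Psi(\lambda)$, and the ratio of the two sides tends to $1$ as $\lambda\to\infty$. Taking $v=\mu|G|$ and using dominated convergence, we obtain
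\begin{equation}\label{eq:kappa}
p_1\le\kappa p_0\ \text{ for all }\lambda,\qquad p_1/p_0\to\kappa\ \text{ as }\lambda\to\infty .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\lambda_0$ be a large constant, to be fixed in the first case.

\emph{Case 1: $\lambda>\lambda_0$.} By \eqref{eq:kappa}, we may assume that $p_0/2\le p_d\le1/4$. Let $r=\max(k\epsilon,\sqrt\Lambda)$. The hypotheses ensure that $r\ge1$, and allow us to make $r/\Lambda$ as small as we wish.

Slud's inequality \cite{slud} states that
\[
\p[\mathrm{Bin}(k,p)\ge j]\ge\Psi\Big(\frac{j-kp}{\sqrt{kp(1-p)}}\Big)
\]
for $p\le1/4$ and integers $j\in[kp,k]$. Hence
\[
\p[B\ge kp_d+2r]\ge\Psi\big(5r/\sqrt\Lambda\big)\ge e^{-C_1r^2/\Lambda}
\]
for a universal $C_1$. Apply Lemma~\ref{lem:coupling} with $t=Lr/\sqrt\Lambda$. For a large universal $L$, it gives
\[
|M-B|\le C\big(Lp_0^{1/4}+L^2r/\Lambda\big)\,r
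\]
except with probability $\frac12e^{-C_1r^2/\Lambda}$. Choose $\lambda_0$ large and $r/\Lambda$ small, so that the right-hand side is at most $r$. Then $\p[M\ge kp_d+r]\ge\frac12e^{-C_1r^2/\Lambda}$. Since $r^2/\Lambda\le1+k\epsilon^2/p_0$, this case is proved.

\emph{Case 2: $\lambda\le\lambda_0$.} We use the notation of Lemmas~\ref{lem:product} and~\ref{lem:compare}. We claim that $q$ extends to a $C^1$ function on $\{\theta\ge0\}$ whose gradient does not vanish on $\{\beta=0\}$. This is clear for $d=0$. For $d=1$, let $F_\beta$ be the cdf of $x$ under $\Gamma_a$. The formula
\[
q(\beta,\theta)=\int_{-\infty}^0\varphi(y-\theta)\,F_\beta\big(\theta|y|/\mu_\beta\big)\,dy
\]
gives the extension and shows that $\partial_\theta q(0,0)=\varphi(0)>0$. For $\theta>0$ and $x=|G|$,
\[
\partial_\beta q(0,\theta)=\operatorname{cov}\big(x,\Psi(\theta+\mu x/\theta)\big)-\theta^{-1}\operatorname{var}(x)\,\E\big[x\,\varphi(\theta+\mu x/\theta)\big]<0,
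\]
because $\Psi$ is decreasing. This proves the claim. By compactness, there is $c_1\in(0,1)$ such that for each $\lambda\le\lambda_0$, some coordinate vector $\mathbf e$ satisfies
\[
|q(a_0+\eta\mathbf e)-p_d|\ge c_1\eta\qquad(0\le\eta\le c_1).
\]

Take $\eta=L(\epsilon+k^{-1/2})$ with $L$ a large constant, and let $a=a_0+\eta\mathbf e$. Once $L$ is fixed, the hypotheses allow us to assume $\eta\le c_1$. Note that $\lambda\le\theta\le\lambda+\eta$ and $k^{-1/2}=\lambda/\sqrt n$. For large $n$, Lemma~\ref{lem:product} therefore gives an event $A$ with $Q_a^k(A)\ge1/2$ on which
\[
|\bar u-\E_{Q_a}u|\le C/\sqrt k,\qquad \bar y\ge\lambda/2,\qquad |M/k-q(a)|\le C\big(k^{-1/2}+\eta/n\big).
\]
These constants do not depend on $L$. So for large $L$ and $n$, we have $|M/k-p_d|\ge c_1\eta/2\ge\epsilon$ on $A$.

The derivative of $a\mapsto\E_{Q_a}u$ is the covariance matrix of $Q_a$, which is bounded. Hence $|\bar u-\E_Qu|\le C\eta$ and $|\bar y-\lambda_*|\le C\eta$ on $A$. By Lemma~\ref{lem:compare} and Jensen's inequality, on $A$ we have
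\[
\frac{dP}{dQ^k}\ge ce^{-Ck\eta^2},\qquad
\frac{dQ^k}{dQ_a^k}=e^{-k\eta\,\mathbf e\cdot\bar u}\big(\E_Qe^{\eta\,\mathbf e\cdot u}\big)^k\ge e^{-k\eta\,\mathbf e\cdot(\bar u-\E_Qu)}\ge e^{-Ck\eta^2}.
\]
Thus $P(A)\ge ce^{-Ck\eta^2}$. Since $k\eta^2\le2L^2(k\epsilon^2+1)$ and $p_0\le1$, the proof is complete.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:size} and~\ref{thm:window} on neighborhood size}

An optimal rule selects the model under which the observed score is more likely, so
\begin{equation}\label{eq:err}
\err(n,k)=\sum_j\min\big(\p_0[M=j],\,\p_1[M=j]\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
\emph{Upper bound.} The stated rule answers ``boundary'' when $M<4\Lambda/5$. By \eqref{eq:kappa}, $kp_1\le3\Lambda/5$. So in either model an error requires $|M/k-p_d|\ge p_0/5$. Now apply Theorems~\ref{thm:full} and~\ref{thm:half}.

\emph{Lower bound.} Let $\lambda_0\ge2$ be a constant to be chosen. Since $\p_1\le2^k\p_0$, \eqref{eq:err} gives $\err(n,k)\ge2^{-k}$. This suffices when $\lambda\le\lambda_0$, because then $k\le\Lambda/\Psi(\lambda_0)$.

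Let $\lambda>\lambda_0$. Replacing the first coordinate of every $z_i$ by its absolute value turns a ball sample into a half-ball sample, and it does not decrease any inner product $z_i\cdot z_j$. Hence $\p_1[M=0]\ge\p_0[M=0]$, and \eqref{eq:err} gives $\err(n,k)\ge\p_0[M=0]$.

We use the notation from the proof of Lemma~\ref{lem:coupling}, with $d=0$. Let
\[
A=\big\{\chi\ge\sqrt n,\ \ \max_i|\gamma_i-\bar\gamma|\le\lambda-1/\lambda\big\}.
\]
\v{S}id\'ak's inequality \cite{sidak} states that a centered Gaussian vector $(N_i)$ satisfies $\p[\max_i|N_i|\le b]\ge\prod_i\p[|N_i|\le b]$. Since $\Psi(\lambda-1/\lambda)\le\min(Cp_0,1/4)$ for $\lambda\ge2$,
\[
\p[A]\ge c\big(1-2\Psi(\lambda-1/\lambda)\big)^k\ge c_1e^{-C_1\Lambda}.
\]
On $A\cap\mathcal H$, \eqref{eq:Y} gives $\zeta_i\ge\sqrt k/(8\lambda)$ for every $i$. If $\mathcal G$ holds and some $\xi_i$ is negative, then by \eqref{eq:cond} this has conditional probability at most $\exp(-k/(128K\lambda^2))$ given $z$. Since $\p[\mathcal G^c\cup\mathcal H^c]\le Ce^{-cn}$ and $n\ge k/\lambda^2$, we conclude that
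\[
\p_0[M=0]\ge c_1e^{-C_1\Lambda}-Ce^{-ck/\lambda^2},
\]
with constants that do not depend on $\lambda_0$.

Choose $L$ so that the second term is at most half of the first whenever $k/\lambda^2\ge L\max(1,\Lambda)$. Then choose $\lambda_0$ so that
\[
L\lambda^2\Psi(\lambda)\le1\quad\text{and}\quad 4L\lambda^2e^{-\lambda^2/8}\le1\qquad\text{for all }\lambda>\lambda_0 .
\]
The first condition says that $k/\lambda^2\ge L\Lambda$, so we are done if $k\ge L\lambda^2$. Suppose instead that $k<L\lambda^2$. Conditioning on $z_1$ and using \eqref{eq:subg},
\[
\p_0[z_1\cdot W<0]\le\p_0[|z_1|<1/2]+e^{-\lambda^2/8}=2^{-n}+e^{-\lambda^2/8}\le2e^{-\lambda^2/8}.
\]
A union bound and the second condition give $\p_0[M=0]\ge1/2$.

\emph{Neighborhood size.} Write $\Lambda=n\,\tau(k/n)$, where $\tau(r)=r\,\Psi(r^{-1/2})$ is an increasing bijection of $(0,\infty)$. For $\delta$ less than a universal constant, the two bounds on $\err(n,k)$ give
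\[
n\,\tau^{-1}\Big(\frac{c\log(1/\delta)}{n}\Big)\le k(n,\delta)\le n\,\tau^{-1}\Big(\frac{C\log(1/\delta)}{n}\Big)+1 .
\]
We have $\tau^{-1}(v)\sim2v$ as $v\to\infty$, and $\tau^{-1}(v)\sim1/(2\log(1/v))$ as $v\to0$. In particular, $\tau^{-1}(v)\asymp v+1/\log(2+1/v)$ on $(0,\infty)$. Both formulas for $k(n,\delta)$ follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Since $p_0=\Lambda/k\to0$, we have $\lambda\to\infty$. By \eqref{eq:kappa}, $kp_d\to\kappa^d\ell$, so $\mathrm{Bin}(k,p_d)$ converges in total variation to $\mathrm{Poisson}(\kappa^d\ell)$. By Lemma~\ref{lem:coupling}, so does the law of $M$. The limit of $\err(n,k)$ now follows from \eqref{eq:err}. For the last statement,
\[
\Lambda\sim\frac{k\,\varphi(\lambda)}{\lambda}=\frac{n\,e^{-\lambda^2/2}}{\sqrt{2\pi}\,\lambda^3}\longrightarrow\frac{e^{-x/2}}{4\sqrt\pi}.\qedhere
\]
\end{proof}

\end{document}
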